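# A Constant Approximation for Min-Sum k-Clustering under Every $\ell_p$ Norm and Polynomial Size Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Min-Sum $k$-Clustering, the points of a metric space are split into $k$ clusters, each point pays its total distance to the rest of its cluster, and the sum of the payments is minimized. A constant approximation was found only recently [ACG+26]. We ask whether it matters that the payments are summed, or that they grow only linearly with the cluster size. For the known method it does: its linear program has an unbounded integrality gap for the $\ell_p$ norm of the payments as soon as $p>1$.

We give a deterministic polynomial-time approximation, with one absolute constant, for every $\ell_p$ norm and every ordered norm of the payments. It follows from a general theorem in which distances are multiplied by an arbitrary nondecreasing function of the cluster size and then passed through an arbitrary convex loss. The algorithm uses at most $k$ clusters and loses only constant factors in distances and in sizes. The two ingredients are a Lagrangian approximation that is analyzed against integral solutions, and a bipoint rounding that bounds the size of every cluster.

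## 1 Introduction

We are given a set $D$ of $n$ clients with metric distances $d$, and an integer $k$. In a partition of $D$ into $k$ clusters, client $j$ in cluster $C$ pays $x_j=\sum_{j'\in C}d(j,j')$. *Min-sum $k$-clustering* minimizes $\|x\|_1$.

The problem goes back to Sahni and Gonzalez [SG76]. Bartal, Charikar and Raz [BCR01] obtained a polylogarithmic approximation, and a constant one with $O(k)$ clusters. Behsaz et al. [BFSS19] reached $O(\log n)$ with $k$ clusters. Anand et al. [ACG+26] recently gave a randomized constant approximation, and announced an extension to fixed powers of the distances.

In all these results a client's contribution is linear in the size of its cluster. This changes if we want to protect the worst-off clients by minimizing $\|x\|_2$ or $\|x\|_\infty$. It also changes if a cluster pays for its triples instead of its pairs.

*Does a constant approximation survive when the cost of a client is superlinear in the size of its cluster?*

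We show that it does. An *ordered norm* is a nonnegative combination of the norms $\mathrm{Top}_m$, where $\mathrm{Top}_m$ sums the $m$ largest coordinates.

**Theorem 1.** *There is an absolute constant $K$ and a deterministic polynomial-time $K$-approximation for minimizing $\|x\|$ over partitions into $k$ clusters, where $\|\cdot\|$ is any given $\ell_p$ norm, $1\le p\le\infty$, or any given ordered norm.*

A *loss* is a convex nondecreasing function $h:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $h(0)=0$. We assume that it takes rational values on rationals and can be evaluated in polynomial time. A *size penalty* is a nondecreasing function $g:[n]\to\mathbb Q_{>0}$. Let $\mathsf{OPT}_{g,h}$ be the minimum of
$$\sum_C\sum_{j\in C}h\big(g(|C|)\,d(j,c_C)\big)$$
over partitions into at most $k$ clusters $C$ with centers $c_C\in D$. Centers may coincide.

**Theorem 2.** *Let $\kappa=10^{61}$. For every size penalty $g$ and loss $h$, a deterministic polynomial-time algorithm finds at most $k$ clusters with centers such that*
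$$\sum_C\sum_{j\in C}h\Big(g\big(\lceil |C|/\kappa\rceil\big)\,\frac{d(j,c_C)}{\kappa}\Big)\le \mathsf{OPT}_{g,h}.$$

In particular, for all fixed $\beta\ge0$ and $z\ge1$ there is a true constant approximation for $\sum_C|C|^\beta\sum_{j\in C}d(j,c_C)^z$. The case $\beta=0$ contains $k$-median and $k$-means, and the case $\beta=1$ is that of [ACG+26]. We know of no earlier polynomial-time polylogarithmic approximation for any $\beta>1$, or for any $p>1$ in Theorem 1.

Our constants are not optimized, and at $p=1$ they are much worse than that of [ACG+26]. When $g$ grows faster than polynomially, the slack in the size makes Theorem 2 a bicriteria result. General symmetric norms remain open.

### 1.1 Further Related Work

Recent work on the min-sum objective includes an approximation scheme parameterized by $k$ [KLR+26] and coresets [DK26]. Without a size penalty, norms of the distances to the centers admit constant approximations [BSS18; CS19]. Cluster-aware norms [HKS24] aggregate these distances cluster by cluster, and are a different generalization.

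A step function $g$ essentially gives uniform soft capacities. There, constant approximations with violated capacities are known [CGTS02; CR05], even with violation $1+\varepsilon$ (see [DL26]). A general $g$ offers many capacities at once, each with its own price per unit of distance.

### 1.2 Challenges in going beyond the sum

Like [ACG+26], we use the framework of Jain and Vazirani [JV01]. One first charges a price $f$ per cluster and finds a *Lagrangian multiplier preserving* (LMP) approximation, which loses nothing on these charges. One then rounds two solutions, with too few and too many clusters, into a single one. Both steps need a new argument.

**Obstacle 1: the configuration LP fails for every $p>1$.** The analysis of [ACG+26] is against the LP that covers the clients fractionally by clusters of total weight $k$. Consider the following instance, similar to one in [ABF+18] for minimum-load clustering. There are $N$ very distant groups, each with $N$ co-located clients and one outlier at distance 1. Let $k=2N-1$.

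Any partition that does not mix groups has a group that forms a single cluster. Its outlier pays $N$, so $\sum_jx_j^p\ge N^p$. The LP takes, in each group, the co-located set with weight $1-1/N$ and each pair containing the outlier with weight $1/N$. This has total weight $k$ and cost $2N$. The gap is at least $N^{p-1}/2$.

**Obstacle 2: expected sizes are not enough.** The rounding of [ACG+26] may enlarge a cluster by a factor $1/\varepsilon$ with probability $\varepsilon$. Only a penalty that is at most linear can absorb this.

## 2 Overview of Our Approach

We assume that $k\ge2$ and that there are more than $k$ distinct locations, since the other cases are trivial. Let $d_{\min}$ and $d_{\max}$ be the smallest positive distance and the largest distance. Throughout, $\rho=1000$. We often use that $h(x/\lambda)\le h(x)/\lambda$ for $\lambda\ge1$.

### 2.1 Overview of the algorithm

As in [BCR01], we round cluster sizes. For each power of two $U<2n$, round $g(\lceil U/2\rceil)$ down to a power of $\rho^5$. For each value $w$ obtained, keep the largest $U$ that gives it. This yields *levels* $(U_1,w_1),\dots,(U_L,w_L)$ with
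$$U_{\ell+1}\ge2U_\ell,\qquad w_{\ell+1}\ge\rho^5w_\ell,\qquad U_L\ge n.$$

A *facility* $T$ is a location in $D$ together with a level $(U_T,w_T)$. A *$b$-solution* $\mathcal S$ is a multiset of facilities with an assignment $\phi$ that sends at most $bU_T$ clients to each $T$. The *weighted distance* of client $j$ is $w_{\phi(j)}d(j,\phi(j))$. Define
$$\mathsf{cost}_\gamma(\mathcal S)=\sum_jh\big(w_{\phi(j)}d(j,\phi(j))/\gamma\big).$$
Let $\mathsf{opt}$ be the least $\mathsf{cost}_1$ of a 1-solution with at most $k$ facilities. Rounding each cluster size up to a power of two shows that $\mathsf{opt}\le\mathsf{OPT}_{g,h}$.

**Theorem 3.** *Given $f>0$, one can find in polynomial time a 244-solution $\mathcal S$ with*
$$f|\mathcal S|+\mathsf{cost}_{\rho^{14}}(\mathcal S)\le fk+\mathsf{opt}.$$

**Theorem 4.** *Given $\gamma>0$ and $b$-solutions $\mathcal S_1,\mathcal S_2$ with $k_1\le k<k_2$ facilities, one can find in polynomial time a $56b$-solution $\mathcal S$ with at most $k$ facilities and*
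$$\mathsf{cost}_{24\gamma}(\mathcal S)\le50\left(\frac{k_2-k}{k_2-k_1}\mathsf{cost}_\gamma(\mathcal S_1)+\frac{k-k_1}{k_2-k_1}\mathsf{cost}_\gamma(\mathcal S_2)\right).$$

Appendix A derives Theorems 1 and 2 from these.

### 2.2 The LMP approximation

**Barrier 1: part of a cluster is not worth part of its price.** In the gap instance, a pair takes one of $N$ co-located clients and is credited with $1/N$ of a cluster.

**New idea 1: exact values on a forest.** We merge clients into a forest, in order of increasing radius. Each vertex stores the cost of a known way to serve its clients. A facility that takes some of these clients must pay for serving all those it leaves behind. Dynamic programming computes its true gain. Dual variables are used only within one radius, to decide what to merge.

**Barrier 2: a general metric does not respect the forest.** A client may need a facility just across a boundary.

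**New idea 2: promises.** Such a client may pay a fixed price for the promise of a facility nearby, which the dynamic program need not open. We honor all promises at the end. A few promised clients can travel with the clients that were taken from that place. Many promised clients can pay to open the facility. This alternative, and the use of surplus to buy extra copies of a facility, are modeled on the cluster editing and splitting of [ACG+26].

**Barrier 3: there is no LP to compare with.** Our dynamic program handles one outside facility at a time, while optimal clusters of many sizes may overlap.

**New idea 3: regularizing the optimum.** We modify the optimum so that, at each place and radius, only one level has clusters of that radius. These can then be absorbed into the forest.

### 2.3 Bipoint rounding

Following [ACG+26], we choose backup destinations in proportion to shared clients. We restrict the choice to destinations that either have room or are far enough away to pay for extra copies. The backups form a forest, and every vertex cover of this forest gives a solution.

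### 2.4 Organization of the paper

Section 3 regularizes the optimum. Sections 4 and 5 prove Theorems 3 and 4.

## 3 Regularizing a Solution

Fix $f>0$. The *tax* of a facility is $\tau_T=f/(8U_T)$. Let
$$x_0=w_1d_{\min}/n,\qquad r_i=\rho^i x_0/w_L,$$
and let $I$ be the least index with $r_I\ge\rho^4w_Ld_{\max}/w_1$.

**Lemma 5.** *Let $x_j^*$ be the weighted distances of a 1-solution with at most $k$ facilities. There are a multiset $\mathcal O$ of facilities, an assignment $\phi:D\to\mathcal O$, a* class *$i(j)\in[I]$ for each client, and a set of* taxed *clients with the following properties.*

*Write $w_j=w_{\phi(j)}$ and $\sigma_j=w_jr_{i(j)}$. The* rank *of a facility is the largest class of its clients. The* budget *$B_j$ is $h(\rho^5\sigma_j)$, plus $\tau_{\phi(j)}$ if $j$ is taxed.*

- (a) $d(j,\phi(j))\le r_{i(j)}$.
- (b) *If $w_{j'}>w_j$, then $\sigma_{j'}\le\rho^4(\sigma_j+w_jd(j,j'))$.*
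- (c) *Two facilities of the same level, with ranks at least $i$ and at least $i+1$, are more than $40r_i$ apart.*
- (d) *Each $T\in\mathcal O$ has at most $2U_T$ untaxed clients. If $j$ is untaxed, then $\phi(j)$ is the only facility of its level within $2r_{i(j)}$ of $j$.*
- (e) $f|\mathcal O|+\sum_jB_j\le fk+\sum_jh(\rho^{10}x_j^*)$.

*Proof.* Put $x_j=\max\{x_j^*,x_0\}$. Some $x_j^*$ is at least $nx_0$, so $\sum h(\rho^9x_j)\le2\sum h(\rho^9x_j^*)$. We change the solution in three stages.

**Stage 1: stealing.** Process the facilities by increasing level. The candidates of $T$ are the clients currently at a higher level with $w_Td(j,T)\le x_j$. Move to $T$ the $U_T$ candidates with the largest $x_j$, and let $\nu_T$ be the smallest of their values. If there are fewer candidates, move all of them and put $\nu_T=0$.

No client moves twice, and $T$ ends with at most $2U_T$ clients. For each of them put $s_j=\max\{x_j,\nu_T\}$. The moved sets are disjoint, so $\sum h(\rho^9s_j)\le3\sum h(\rho^9x_j)$.

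Suppose $j''$ ends at a higher level than $j$. Then the facility of $j$ did not take $j''$, and hence
$$x_{j''}\le s_j+w_jd(j,j'').\tag{1}$$
The later stages do not change the level of any client.

**Stage 2: merging.** Tax every client with $h(\rho^9s_j)>\tau_{\phi(j)}$. For each facility $T$ with untaxed clients, let $a_T$ be their largest $s_j$. Process these facilities by decreasing $a_T$. If $T$ still exists, delete all other facilities of its level within distance $80\rho a_T/w_T$. None of these has been processed yet. Move their clients to $T$, tax them, and put $s_j'=s_j+80\rho a_T$. All other clients have $s_j'=s_j$.

**Stage 3: separating.** The provisional class of $j$ is the least $i$ with $w_jr_i\ge2s_j'$. It is at least 1. Treat each level separately. For $i$ in decreasing order, scan the facilities that have no rank yet and have a client of provisional class $i$.

- If the facility is within $40r_i$ of one of higher rank, hand these clients to that one, with class $i+1$.
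- Otherwise, if it is within $40r_{i-1}$ of one of rank $i$, hand them to that one.
- Otherwise give it rank $i$.

Except in the first case, clients keep their provisional class. Drop the facilities without clients. Properties (a) and (c) hold by construction, and $s_j\le\sigma_j\le2\rho^2s_j'$. In particular all classes are at most $I$.

An untaxed client $j$ of $T$ with provisional class $i$ has $40r_i<80\rho a_T/w_T$. So no other facility of its level is within $40r_i$ of $T$. Thus $j$ is not handed over, and (d) follows.

For (b), note that $s_{j'}$ and $a_T$ are $x$-values of clients of the corresponding facilities after Stage 1. Taking the larger of the values that occur in $s'_{j'}$, we find a client $j''$ at the level of $j'$ with
$$s'_{j'}\le(80\rho+1)x_{j''},\qquad w_{j'}d(j',j'')\le(80\rho+2)x_{j''}.$$
As $w_{j'}\ge\rho^5w_j$, inequality (1) gives $x_{j''}\le2(s_j+w_jd(j,j'))$. Now use $4\rho^2(80\rho+1)\le\rho^4$.

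For (e), a client not moved in Stage 2 has $B_j\le2h(\rho^9s_j)$. A client moved to $T$ has
$$B_j\le h(4\rho^7s_j)+h(320\rho^8a_T)+\tau_T\le h(\rho^9s_j)+2\tau_T.$$
The terms $2\tau_T$ add up to at most $f/2$ per deleted facility. The remaining terms add up to at most $12\sum h(\rho^9x_j^*)$. □

**Lemma 6.** *Let $C\in\mathcal O$ have rank $i$, and let $d(j,C)\le10r_i$.*

1. *If $\phi(j)$ has rank $i$, then it has the level of $C$.*
2. *If $\phi(j)$ has rank greater than $i$, then $w_j\le w_C$ and $B_j\ge h(10w_Cr_i)$. At most $2U_C$ such clients $j$ are untaxed.*

*Proof.* Let $\phi(j)$ have rank $i'\ge i$. Suppose that $w_j>w_C$. A client of $C$ and a class-$i'$ client of $\phi(j)$ are within $13r_{i'}$ of each other. Then (b) gives $w_jr_{i'}\le14\rho^4w_Cr_{i'}$, which is false.

Suppose that $w_j<w_C$. Apply (b) to $j$ and a class-$i$ client of $C$. This gives $w_Cr_i\le2\rho^4\sigma_j$. The bound on $B_j$ follows, and so does $r_{i(j)}\ge500r_i$. In particular $i'>i$.

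Take two such untaxed clients $j,j'$ of one level, with $i(j)\ge i(j')$. Then $d(j,\phi(j'))\le20r_i+r_{i(j')}\le2r_{i(j)}$, so they share their facility by (d). Summing over the lower levels gives at most $2U_C$ untaxed clients.

Finally, suppose that $w_j=w_C$ and $i'>i$. Then (a) and (c) give $r_{i(j)}\ge30r_i$. This bounds $B_j$, and $j$ is taxed by (d). □

## 4 The LMP approximation

### 4.1 The algorithm

**Items and cuts.** The algorithm runs in steps $i=1,\dots,I$ and grows a rooted forest whose leaves are the clients. Its vertices are called *items*, and we identify an item with its set of leaves. A *sub-item* of $v$ is $v$ or a descendant of $v$. Each item has a *default* way to serve its clients, of cost $F_v$. Initially each client is alone in a cluster, and $F_v=f$. The value $F_v$ can only decrease, and only while $v$ is a root.

A *cut* of a set $V$ of disjoint items is a set $Q$ of disjoint sub-items of members of $V$. Put $F(Q)=\sum_{u\in Q}F_u$. The cut *exports* the set $X(Q)$ of clients of $V$ that it does not cover. It *passes* those sub-items of members of $V$ that are not sub-items of members of $Q$. Define
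$$\alpha_v(t)=\min\{F(Q)+t|X(Q)|:\ Q\text{ is a cut of }\{v\}\}.$$
For a leaf this is $\min\{F_v,t\}$. For any other item it is the minimum of $F_v$ and the sum of $\alpha_u(t)$ over its children $u$. In this recursion we break ties in favor of $F_v$.

**Ranges.** The roots at the start of step $i$ are the *$i$-items*. They will have diameter at most $11r_{i-1}$. Let $\mathcal I_i(c,a)$ be the set of $i$-items with a client within $ar_i$ of $c$. All their clients are within $(a+0.02)r_i$ of $c$.

The *range* of a facility is $R_i(T)=\mathcal I_i(T,1)$. Put $c_T(j)=h(w_Tr_{i-1})$, where $i$ is the first step in which $j$ lies in an item of $R_i(T)$. Then
$$h\big(w_Td(j,T)/(2\rho)\big)\le c_T(j)\le h\big(w_T\max\{d(j,T),r_0\}\big).\tag{2}$$
Step $i$ uses $c_T(j)$ only when $d(j,T)\le11r_i$. Such a client is in range by step $i+1$, so the value is already determined. We also put
$$t_i(T)=\max\{\tau_T,\ h(w_Tr_{i-1})\}.$$

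**Sales.** A *sale* of $V$ to $T$ at *flat price* $p\in[0,\infty]$ consists of a cut $Q$ of $V$ and a payment for each exported client. At most $4U_T$ of these clients pay $c_T(j)$. Each of the others pays either $\max\{c_T(j),\tau_T\}$ or $p$. The cost of the sale is $f+F(Q)$ plus the payments. Let $\mathsf{sale}_T^p(V)$ be the least such cost. We omit $p$ when it is infinite.

**Algorithm 1 (step $i$).**

1. **Ascent.** All $i$-items start active. Raise $\theta$ from 0, keeping $y_v=\alpha_v(\theta)$ for active items, subject to
$$\sum_{v\in V}y_v\le\mathsf{sale}_T(V)\qquad\text{for all }T\text{ and all }V\subseteq R_i(T).\tag{3}$$
When a constraint $(T,V)$ prevents a further rise, create a *site* $S$. Its center $c_S$ is the location of $T$. Put $\theta_S=\theta$, $P(S)=V$, and
$$\mathrm{core}(S)=\mathcal I_i(c_S,2),\quad\mathrm{zone}(S)=\mathcal I_i(c_S,5),\quad N(S)=\mathcal I_i(c_S,12).$$
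Freeze each active $v\in N(S)$, put $\theta_v=\theta$, and continue. The *promise* of $v$ is the optimal cut for $\alpha_v(\theta_v)$. Its exported clients are *promised to $S$* at *price* $\theta_v$. Items that are never frozen end with $y_v=F_v$.

2. **Promises.** For each frozen $v$ with $y_v<F_v$, make its promise its default and set $F_v=y_v$. Skip this if $v\in\mathrm{core}(S)$ and $\theta_v\ge\theta_S/2$ for some site $S$ of this step.

3. **Plans.** For each new site $S$, compute two plans.
   - The *tight plan* is a cheapest sale of $P(S)$, at flat price $\infty$, to the facility that created $S$.
   - The *full plan* picks a facility $T$ located in the zone with $t_i(T)\le\theta_S$, and a set $V\subseteq\mathrm{zone}(S)$. It sells $V$ to $T$ at flat price $t_i(T)$, and uses the promise of each other zone item $v$, at cost $y_v$. Take the cheapest choice.

   Clean both sales by Lemma 10. Add an item $v_S$ with children $\mathrm{zone}(S)$, whose default is the full plan.

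A constraint that stops the ascent contains an active item. Hence the centers of one step are more than $11r_i$ apart. The zones are therefore disjoint, and each has diameter at most $11r_i$. Since $F_v\ge y_v$, the constraints (3) and the identities $y_v=\alpha_v(\theta_v)$ remain true after part 2. By the triangle inequality,
$$R_i(T)\cap\mathrm{core}(S)\ne\emptyset\ \Longrightarrow\ d(T,c_S)\le3.02r_i\ \text{ and }\ R_i(T)\subseteq\mathrm{zone}(S).\tag{4}$$

**Running time.** Each $\alpha_v$ is concave and piecewise linear, with slopes in $\{0,\dots,n\}$. Cheapest sales are found by dynamic programming over the forest, counting the clients that pay only $c_T(j)$. Between consecutive breakpoints, a second counter for the slope of the left side of (3) gives the next stopping time. Each site multiplies the common denominator by at most $n$. So the algorithm runs in polynomial time.

### 4.2 Overview of the analysis

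Let $F^*$ be the sum of $F_v$ over the final roots.

**Lemma 7 (payments).** *One can find in polynomial time a 244-solution with $f|\mathcal S|+\mathsf{cost}_{\rho^4}(\mathcal S)\le F^*$.*

**Lemma 8 (comparison).** *In the notation of Lemma 5, $F^*\le f|\mathcal O|+\sum_jB_j$.*

*Proof of Theorem 3.* Apply Lemmas 7, 8 and 5(e) with the loss $x\mapsto h(x/\rho^{10})$. □

### 4.3 Basic properties of sites and plans

**Lemma 9.** *The following hold for every step $i$.*

- (i) *Let $T$ be a facility, $t\le t_i(T)$, and $V$ a set of $i$-items. From the start of step $i$ onward, $\sum_{v\in V}\alpha_v(t)\le\mathsf{sale}_T^t(V)$.*
- (ii) *If $T$ creates the site $S$ in step $i$, then $t_i(T)\le\theta_S$ and $F_{v_S}\le\sum_{v\in\mathrm{zone}(S)}y_v$.*

*Proof.* By (i), no constraint of $T$ is violated while $\theta\le t_i(T)$. So $T$ and $P(S)$ are an allowed choice for the full plan, and (ii) follows from (i).

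We prove (i) by induction on $i$. As $\alpha_v\le F_v$, it suffices to consider cuts that contain no member of $V$. Later updates leave the cost of such a cut unchanged and can only lower the left side. So it also suffices to consider the start of the step.

Let $i=1$, and let $X$ be the exported set. If $t\le h(w_Tr_0)$, every client of $X$ pays at least $t$. If $t\le\tau_T$, the payments are at least $t|X|-4U_T\tau_T\ge t|X|-f$. Both cases give (i).

Now let $V'$ be a set of $(i+1)$-items, and let $V$ be the set of $i$-items that form them. The cut is also a cut of $V$, and $\sum_{V'}\alpha_u(t)\le\sum_V\alpha_v(t)$. This settles the case $t\le t_i(T)$.

Otherwise $t_i(T)<t\le h(w_Tr_i)$. Let $V_1=V\cap R_i(T)$. Clients of $V_1$ have $\max\{c_T(j),\tau_T\}<t$, and all other clients of $V$ have $c_T(j)\ge t$. So the sale costs at least
$$\mathsf{sale}_T(V_1)+\sum_{v\in V\setminus V_1}\alpha_v(t).\tag{5}$$

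Suppose that $V_1$ meets the core of a site $S$ with $\theta_S>t$. Then $v_S\in V'$, and $V_1\subseteq\mathrm{zone}(S)$ by (4). The full plan could sell the whole zone to $T$ at flat price $t_i(T)<t$. Hence
$$F_{v_S}\le\mathsf{sale}_T(V_1)+\sum_{v\in\mathrm{zone}(S)\setminus V_1}\alpha_v(t),$$
and (5) is at least $\sum_{V'}\alpha_u(t)$.

If there is no such site, put $z_v=y_v$ on $V_1$ and $z_v=\alpha_v(t)$ on $V\setminus V_1$. By (3), the quantity (5) is at least $\sum_Vz_v$. It remains to bound $\alpha_u(t)$, for $u\in V'$, by the sum of $z_v$ over the $i$-items that form $u$.

If $u=v_S$ is new and $\theta_S\le t$, use (ii) and $y_v\le z_v$. In every other case the members of $V_1$ inside $u$ lie in no core, so they satisfy $\alpha_v(t)\le F_v=y_v$. □

A sale to $T$ is *clean* if the following holds for every site $S'$, of step $i'$ say, such that the cut passes $v_{S'}$: either $h(w_Tr_{i'-1})\le\theta_{S'}$, or no client of $v_{S'}$ is within $r_{i'-1}$ of $T$.

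**Lemma 10.** *Suppose that a sale of a set $V$ of $i$-items to $T$, at flat price $p\ge t_i(T)$, is not clean. Then $V$ can be sold at the same flat price, and at no greater cost, to a facility $T'$ of lower level that is located in $V$ and has $t_i(T')\le t_i(T)$.*

*Cleaning* means repeating this replacement until the sale is clean. Thus the facility $T$ of either plan of $S$ lies in the zone and has $t_i(T)\le\theta_S$. The tight plan costs at most $\sum_{P(S)}y_v$.

*Proof.* Let $S'$ violate the condition. Write $r=r_{i'}$ and $t=h(w_Tr_{i'-1})>\theta_{S'}$. Let $T'$ be the facility of the tight plan of $S'$. From $t_{i'}(T')<t$ we get that $T'$ has lower level than $T$, that $\tau_{T'}<t$, and that $t_i(T')\le t_i(T)$. Both facilities are within $6r$ of $c_{S'}$.

Let $W$ consist of the items of $N(S')$ that the cut passes or contains. It includes $P(S')$. By Lemma 9(i), the part of the sale that concerns $W$, together with $f$, costs at least $\sum_W\alpha_u(t)$.

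Replace this part by the tight plan of $S'$ and, on each other $u\in W$, by an optimal cut for $\alpha_u(t)$. Clients of $W$ are within $19r$ of $T'$, so they have $\max\{c_{T'}(j),\tau_{T'}\}\le t$. The tight plan costs at most $\sum_{P(S')}\alpha_u(\theta_{S'})$. So the new part costs at most $\sum_W\alpha_u(t)$.

An exported client $j$ outside $W$ is more than $12r$ from $c_{S'}$. Hence $d(j,T)>6r$ and $d(j,T')\le3d(j,T)$. By (2), $\max\{c_{T'}(j),\tau_{T'}\}\le c_T(j)$, so its payment need not rise. □

To *unfold* a default or a plan, replace each member of its cuts by that member's default, recursively. Every client is then alone, sold to a facility, or promised to a site. We write $\pi_e$ for the price of a promised client $e$.

Such a client is *sheltered* if it lies in some $v_S$ whose full plan is in use and $\pi_e\ge t_i(T)/2$, where $i$ and $T$ are the step and the facility of that plan. Otherwise it is *loose*.

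**Lemma 11.** *For every item $u$ and every $t\ge0$,*
$$\alpha_u(t)\le F_u-\sum_e(\pi_e-t)^+,$$
*where $e$ runs over the loose clients of the unfolded default of $u$.*

*Proof.* The right side is the cost of the default with all loose prices capped at $t$. We use induction on the order in which defaults are set. The initial defaults are trivial.

Consider the promise of an item $v$. Applying the hypothesis to the members of its cut shows that its capped cost is at least $\alpha_v(\min\{t,\theta_v\})$. This equals $\alpha_v(t)$ if $t\le\theta_v$ or $F_v=y_v$. So the claim holds for defaults that are promises.

Consider the full plan of $S$, which sells $V$ to $T$ in step $i$. If $t\ge t_i(T)/2$, nothing is capped. Otherwise $t<\theta_S/2$. Then every child $v\notin V$ has $t\le\theta_v$ or, by part 2 of the algorithm, $F_v=y_v$. So it contributes at least $\alpha_v(t)$.

By the hypothesis, each member $u'$ of the cut of the sale contributes at least $\alpha_{u'}(t)$. So the sale contributes at least $\mathsf{sale}_T^t(V)$, which is at least $\sum_V\alpha_v(t)$ by Lemma 9(i). The sum over all children is at least $\alpha_{v_S}(t)$. □

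### 4.4 Payments

We prove Lemma 7. Unfold the defaults of all final roots. The task is to find facilities for the loose clients.

**Open and deferring sites.** A site is *open* if one of its plans is in use. Otherwise exactly one cut in use passes $v_S$. If this cut is a promise to a site $A$, we say that $S$ *defers* to $A$. In that case $\theta_A<\theta_S$, by Lemma 9(ii) and the tie-breaking rule.

**The order of sites.** Write $S'\to S$ if $v_{S'}$ is a sub-item of a member of $N(S)$. Then $S$ belongs to a later step than $S'$. If $S'$ defers to $S$, then $S'\to S$.

Compare sites by $\theta_S$, breaking ties in a fixed way. The *source* $\mathrm{src}(S)$ is the smallest site reachable from $S$ along $\to$, possibly $S$ itself. A source is its own source and never defers. A site is *prime* if $\theta_S\le2\theta_{\mathrm{src}(S)}$.

We process the sites by decreasing source, and sites with the same source in reverse order of creation. If $S'\to S$, then $S$ is processed before $S'$. In particular, $\mathrm{src}(S)$ is processed no later than $S$.

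**Addresses.** The *chain* of a loose client $e$ starts at the site it is promised to. It follows deferrals until it reaches a site $S$ that does not defer. The *address* of $e$ is $S$ if $S$ is prime, and $\mathrm{src}(S)$ otherwise. An address is prime and does not defer. We use two facts.

- **(A)** If a site $S$ of step $i$ is reachable from the site that $e$ is promised to, then $d(e,c_S)\le13(r_i+r_{i-1}+\cdots)\le14r_i$.
- **(B)** If $e$ has address $A$, then $\pi_e\ge\theta_A$. If moreover $A$ is processed no later than a prime site $S$, then $\pi_e\ge\theta_{\mathrm{src}(S)}\ge\theta_S/2$.

A loose client will be *placed* either as a *guest* of a facility or in a *slot*. Every sold client has four ordinary slots and four special slots.

**Algorithm 2 (the turn of $S$).** Let $E$ be the set of unplaced loose clients with address $S$. If $E$ is empty, do nothing.

1. If $S$ or $\mathrm{src}(S)$ is open, make the clients of $E$ guests of the facility of that site.
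2. Otherwise a sale passes $v_S$. Let $X$ be the set of clients of $P(S)$ that it exports. Use their special slots if $S$ is a source, and their ordinary slots if not. If $E$ fits into the free slots, put it there.
3. If it does not fit, *switch* $S$.
   - Discard everything in use inside the items of $P(S)$, including the promises and placements of their clients. Unfold the tight plan there. The old sale no longer applies to these items.
   - The clients of $X$ are *retired* from the old sale. We keep counting their old payments, and their old slots keep their other occupants but accept no more.
   - Make the clients of $E$ outside $P(S)$ guests of the new facility. Do the same for every unplaced loose client whose address is now $S$ or a site processed earlier.

After each turn, every unplaced loose client has an address whose turn is still to come. So all loose clients are placed in the end. A switch discards only facilities of sites $S'\to S$, which have not yet received any guests or slot occupants. Finally, make every sheltered client a guest of the facility that shelters it.

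A switch will be paid for by promised clients. The next lemma ensures that their promises are not discarded later.

**Lemma 12.** *Suppose that $S$ is about to be switched. Let $e$ be a loose client of $P(S)$ that is already placed or lies in $E$. Then its address, when it was placed or now respectively, is $\mathrm{src}(S)$. Moreover $\pi_e>2\theta_{\mathrm{src}(S)}$.*

*Proof.* Consider the moment in question. The address of $e$ is processed no later than $S$. A sale already passes $v_S$, since a switch that changed this would have discarded the promise of $e$. Let $i$ be the step of $S$.

We show by induction along the chain that every promise on it is the promise of a sub-item of a member of $\mathrm{core}(S)$. A cut of an item above the core items that exports $e$, or passes a sub-item of a core item, also passes $v_S$. Such a cut is therefore not a promise. This proves the statement for the promise of $e$.

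Now take a promise on the chain that satisfies the statement, made to a site $S'$. Suppose it was made in step $i$. As $S$ is not open, it is in use as a default. So $\theta_{S'}<\theta_S/2\le\theta_{\mathrm{src}(S)}$. The address would then be processed after $S$, a contradiction.

So $S'$ belongs to an earlier step, and $d(e,c_{S'})\le14r_{i-1}$ by (A). Hence $v_{S'}$ is a sub-item of a core item. If $S'$ defers, the next promise therefore satisfies the statement too.

It follows that the last site $S'$ of the chain has $S'\to S$. It is processed after $S$, so it is not the address. Thus $S'$ is not prime, and the address is $\mathrm{src}(S')$. This source is no larger than $\mathrm{src}(S)$ and is processed no later than $S$, so the two are equal. Finally, $\pi_e\ge\theta_{S'}>2\theta_{\mathrm{src}(S)}$. □

**Paying for the switches.** Let $\Phi$ count $f$ for each sale in use and each lone client, all payments of sold and retired clients, and all prices of promised clients. Initially $\Phi=F^*$.

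Consider a switch of $S$, and let $Q$ be the part of the old cut inside $P(S)$. Nothing inside $P(S)$ has been switched yet. By Lemma 11, the tight plan costs at most
$$\sum_{v\in P(S)}\alpha_v(\theta_S)\ \le\ \theta_S|X|+F(Q)-\sum_{e\in E_{\rm in}}(\pi_e-\theta_S)^+,$$
where $E_{\rm in}$ is the part of $E$ inside $P(S)$. By Lemma 12, $E_{\rm in}$ is empty unless $S$ is a source, and then its prices exceed $2\theta_S$. So $\Phi$ rises by at most $\theta_S(|X|-|E_{\rm in}|)$.

Let $H$ be the set of occupants of the slots that $S$ tried to use. Then $|E|+|H|>4|X|$. We claim that no client of $P(S)$ lies in $H$. By Lemma 12, a placed loose client of $P(S)$ had address $\mathrm{src}(S)$. If $S$ is a source, no such client has been placed. If it is not, such a client is in no ordinary slot.

Charge $\theta_S/4$ to each client of $H\cup(E\setminus E_{\rm in})$. This covers the rise of $\Phi$. By (B), it is at most half of each client's price. No client is charged twice, since afterwards it is a guest or occupies a retired slot.

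We also claim that a charged client keeps its promise. Suppose that it lies in $P(S)$ at a later switch of $S$. By Lemma 12, $S$ is not a source, and the client was placed with address $\mathrm{src}(S)$. It can have been charged only at the switch of a source, namely $\mathrm{src}(S)$ or a later one. But $\mathrm{src}(S)$ is not open, and no later source has had its turn. This proves the claim.

Therefore $F^*$ covers the final value of $\Phi$ with all prices halved.

**The final solution.** Serve each slot occupant by the facility of the sale that its slot belongs to. We bound the terms of $\mathsf{cost}_{\rho^4}$ at the facility $T$ of a plan from step $i$.

*Sold and retired clients.* Such a client $j$ is within $11r_i$ of $T$, and the flat price is at least $t_i(T)$. Together with (2), this shows that its payment satisfies
$$q_j\ge h\big(w_Td(j,T)/(11\rho)\big).$$
Its own term is therefore at most $q_j/20$.

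*Slot occupants.* Suppose that $e$ entered a slot of $j$ in the turn of a site $S'$ of step $i'$. Then $d(e,j)\le16r_{i'}$, and so
$$d(e,T)\le17\rho\max\{d(j,T),r_{i'-1}\}.$$
The sale is clean, so $d(j,T)>r_{i'-1}$ or $h(w_Tr_{i'-1})\le\theta_{S'}\le\pi_e$. In both cases the term of $e$ is at most $(q_j+\pi_e)/20$. Thus $j$ and its eight slots use less than half of $q_j$.

*Guests.* Every guest has $\pi_e\ge t_i(T)/2$, by (B) or because it is sheltered. It is also within $20r_i$ of $T$. For a sheltered client, or a client newly promised by a switch, this holds because it lies in the zone. For a member of $E$ it follows from (A). Any other guest had its address changed by the switch of $S$. Its chain then meets $S$ or a site $S'\to S$, and (A) applies again. So the term of a guest is at most $t_i(T)/8$, and at least $\tau_T/8$ of its halved price is left.

Let $T$ have $m$ sold or retired clients and $m'$ guests. All but $4U_T$ of the former have at least $\tau_T/2$ left. The remaining money pays for
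$$\left\lfloor\frac{(m-4U_T)^+}{16U_T}\right\rfloor+\left\lfloor\frac{m'}{64U_T}\right\rfloor$$
further copies of $T$. Each copy, including the original, takes at most $20U_T$ sold or retired clients with their slots, and at most $64U_T$ guests. This makes at most $244U_T$ clients, and proves Lemma 7. □

### 4.5 Comparison with the optimum

We prove Lemma 8. At the start of step $i$ we hold a cut $Q_v$ of each $i$-item $v$. Every client that it exports has its facility in $\mathcal O$ of rank at least $i$. Define
$$m_v=F(Q_v)+\sum_{j\in X(Q_v)}B_j.$$
We show that $\sum_vm_v+f\cdot|\{C\in\mathcal O:\text{rank}(C)\ge i\}|$ never increases. Initially all cuts are empty, and this quantity is $f|\mathcal O|+\sum_jB_j$. After step $I$ no client is exported. Since no item costs more than its children together (Lemma 9(ii)), the quantity is then at least $F^*$.

**Releasing the facilities of rank $i$.** Call $v$ *due* if it exports a client whose facility has rank $i$. Among the facilities of these clients, give $v$ to one that is nearest to it. Let $V_C$ be the set of items given to $C$. By Lemma 5(a), $V_C\subseteq R_i(C)$.

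**Claim 13.** *Let $Y$ be the set of exported clients within $10r_i$ of $C$ that lie in $V_C$ or in items that are not due. Every $j\in Y$ has $B_j\ge c_C(j)$, and all but $4U_C$ of them have $B_j\ge\tau_C$.*

*Proof.* By (2), Lemma 5 covers the clients of $C$, and Lemma 6 covers the clients whose facility has higher rank. Each of these groups has at most $2U_C$ untaxed members.

Any other $j\in Y$ lies in an item of $V_C$ and belongs to some $C'\ne C$ of rank $i$. By Lemma 6, $C'$ has the level of $C$, so $d(C,C')>40r_{i-1}$. The choice of $C$ gives $d(j,C)\le d(j,C')+11r_{i-1}$. Hence $d(j,C')>14r_{i-1}$, and
$$d(j,C)\le2d(j,C')\le2r_{i(j)}.$$
So $B_j\ge c_C(j)$, and $j$ is taxed by Lemma 5(d). □

By the claim and (3),
$$\sum_{v\in V_C}y_v\le f+\sum_{v\in V_C}m_v.\tag{6}$$
So the price of the facilities of rank $i$ lets us replace $m_v$ by $y_v$ for every due item. If a due item lies in no core, then $F_v=y_v$ at the end of the step, and we can take $Q_v=\{v\}$.

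**Cores with a due item.** Suppose that $\mathrm{core}(S)$ meets some $V_C$, and fix one such $C$. By (4), $V_C\subseteq\mathrm{zone}(S)$, and the whole zone is within $10r_i$ of $C$. In particular, different sites use different facilities $C$.

Let $Z$ consist of $V_C$ and the zone items that are not due. We claim that
$$F_{v_S}\le f+\sum_{v\in Z}m_v+\sum_{v\in\mathrm{zone}(S)\setminus Z}y_v.\tag{7}$$

If $t_i(C)\le\theta_S$, the full plan could sell $Z$ to $C$, and Claim 13 gives (7). Otherwise, by Lemma 9(ii), it suffices to show that $\sum_Zy_v\le f+\sum_Zm_v$. We have $y_v\le F(Q_v)+\theta_S|X(Q_v)|$ for each zone item, and there are two cases.

- If $h(w_Cr_{i-1})>\theta_S$, then by Lemma 6 every client exported by an item of $Z\setminus V_C$ has $B_j\ge\theta_S$. These items have $y_v\le m_v$, and (6) handles $V_C$.
- If $\tau_C>\theta_S$, then by Claim 13 all but $4U_C$ clients exported from $Z$ have $B_j\ge\theta_S$. The exceptions need at most $4U_C\tau_C\le f$.

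This proves (7), and we take the cut $\{v_S\}$ for $v_S$. Every due item outside these zones lies in no core and takes the cut $\{v\}$. Every other new item takes the union of the cuts of its children. No client of a rank-$i$ facility remains exported, and our quantity has not increased. This proves Lemma 8. □

## 5 Bipoint Rounding

We prove Theorem 4. By rescaling $h$ we may take $\gamma=1$. Let $s=k_2-k$ and $N=k_2-k_1$, and let $Z$ be the weighted average of the two costs in the theorem.

If $s\ge N/8$ or $Z=0$, return $\mathcal S_1$. Otherwise put $\Lambda=Z/s$, so that
$$\mathsf{cost}_1(\mathcal S_1)\le\Lambda N,\qquad\mathsf{cost}_1(\mathcal S_2)\le2\Lambda s.$$
Let $\lambda_T=\Lambda/(bU_T)$. Let $x_j^1$ and $x_j^2$ be the weighted distances of $j$ in the two solutions.

### 5.1 Preprocessing

Two facilities $T,T'$ of the same level and the same solution are *close* if $h(w_Td(T,T')/4)\le\lambda_T$. In each solution take a maximal matching of close pairs, and *mark* the matched facilities. To *merge* a pair, move the clients of one facility to the other. If this changes a weighted distance from $x$ to $\bar x$, then $h(\bar x/8)\le h(x)+\lambda_T$.

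If the matching in $\mathcal S_2$ has at least $s$ pairs, merge $s$ of them and stop. The result is a $2b$-solution with $\mathsf{cost}_8\le3Z$.

Otherwise leave $\mathcal S_2$ unchanged, and merge all matched pairs of $\mathcal S_1$. Let $\bar x_j^1$ be the new weighted distances, and let $N'\ge N$ be the new value of $|\mathcal S_2|-|\mathcal S_1|$. Define $\beta_j$ as $h(x_j^1)+h(x_j^2)$, plus $\lambda_T$ for each marked facility $T$ that originally served $j$. Then $h(\bar x_j^1/8)\le\beta_j$, and
$$\sum_j\beta_j\le\Lambda N+2\Lambda s+2\Lambda(N'-N)+2\Lambda s\le2\Lambda N'.$$

### 5.2 Choosing backup destinations

View each client $j$ as an edge between its two facilities. Its *lower* end $u$ is the one of lower level, or the one in $\mathcal S_1$ if the levels agree. The other end $v$ is its *upper* end. Put $e_j=w_ud(u,v)\le\bar x_j^1+x_j^2$. The edge is *long* if $u$ is marked or $h(e_j/2)>\lambda_u$, and *short* otherwise.

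A long edge has $\lambda_u\le\beta_j$. This is immediate if $u$ is marked. If $u$ is unmarked and in $\mathcal S_1$, then $e_j\le x_j^1+x_j^2$. If $u\in\mathcal S_2$, the levels differ, so $e_j\le\bar x_j^1/8+x_j^2$. In both cases $h(e_j/2)\le\beta_j$.

The short edges with upper end $v$ reach at most one facility of each level, because two such facilities would be unmarked and close.

Let $n_v$ be the number of edges with upper end $v$. Call such an edge *eligible* if it is long, or if its lower end $u$ has $n_v\le4bU_u$. The capacities grow geometrically, so at most $n_v/2$ of these edges are ineligible.

We use the following theorem of Shmoys and Tardos [ST93]. A fractional assignment of jobs to machines can be rounded in polynomial time, within its support and at no greater cost, so that the load of each machine grows by at most the largest size of a job fractionally assigned to it.

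Treat each $v$ with $n_v>0$ as a job of size $n_v$, and spread it uniformly over its eligible edges. Edge $j$ has cost $n_v\beta_j$. Its machine is its lower end if it is short, and a private machine if it is long. The fractional cost is at most $2\sum_j\beta_j$, and the fractional load of $u$ is at most $2bU_u$.

Rounding selects an edge $j(v)$ for each such $v$, and we call its lower end the *parent* of $v$. The parent pointers form a forest. We have $\sum_vn_v\beta_{j(v)}\le4\Lambda N'$. The children joined to $u$ by short edges have total size at most $6bU_u$.

### 5.3 Opening facilities

The next lemma is a deterministic forest version of the coupling in [ACG+26, Lemma 50].

**Lemma 14.** *Let a rooted forest have sides $\mathcal S_1$ and $\mathcal S_2$, with $|\mathcal S_2|-|\mathcal S_1|\ge Mq$ for positive integers $M,q$. One can find $M$ vertex covers, each of size at most $|\mathcal S_2|-q$, such that every vertex of $\mathcal S_2$ is missing from at most two of them.*

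*Proof.* While some vertex of $\mathcal S_1$ has no children, delete it and its parent, if it has one. The parent goes into every cover, and the vertex into none. This covers all deleted edges and does not decrease $|\mathcal S_2|-|\mathcal S_1|$.

Give one token to each remaining root in $\mathcal S_2$, and $m-1$ tokens to each remaining vertex of $\mathcal S_1$ with $m$ children. There are at least $Mq$ tokens. Color them with $M$ colors, using each color at least $q$ times.

Now color the vertices from the top down. A root in $\mathcal S_2$ gets the color of its token. Consider a vertex of $\mathcal S_1$ whose tokens have colors $z_1,\dots,z_{m-1}$. Let $z_0$ and $z_m$ be the colors of its parent, either of which may be absent. The vertex gets all these colors, and its $a$-th child gets $z_{a-1}$ and $z_a$.

For each color $z$, take the vertices of $\mathcal S_1$ that have color $z$ and the vertices of $\mathcal S_2$ that do not. This is a vertex cover. A vertex of $\mathcal S_1$ with color $z$ has more children than tokens of color $z$. So the cover has size at most $|\mathcal S_2|-q$. □

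### 5.4 Putting things together

For a client $j$ with upper end $v$, put $p_j=\beta_j+\beta_{j(v)}$. Then $\sum_jp_j\le6\Lambda N'$. Apply Lemma 14 with $q=2s$ and $M=\lfloor N'/(2s)\rfloor\ge N'/(4s)$.

Given a cover, call a client *displaced* if its facility in $\mathcal S_2$ is missing from it. For one of the covers, the displaced clients satisfy
$$\sum p_j\le\frac2M\cdot6\Lambda N'\le48\Lambda s.$$
Open this cover. Clients that are not displaced stay with their facility in $\mathcal S_2$. A displaced client $j$ goes to its upper end $v$ if $v$ is open, and otherwise to the parent of $v$, which is then open. Its weighted distance is at most
$$\max\{\bar x_j^1,x_j^2\}+\bar x_{j(v)}^1+x_{j(v)}^2.$$
So it contributes at most $p_j$ to $\mathsf{cost}_{24}$. The total is at most $2\Lambda s+48\Lambda s=50Z$.

A facility $u$ receives at most $2bU_u$ of its own clients, and at most $6bU_u$ from children joined by short edges. Let $m_u$ be the number it receives from children joined by long edges. Each of these clients has $p_j\ge\lambda_u$, so $\sum_um_u/(bU_u)\le48s$.

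Add $\lfloor m_u/(48bU_u)\rfloor$ copies of each $u$, which is at most $s$ copies in all. We obtain a $56b$-solution with at most $k_2-2s+s=k$ facilities. □

## References

[ABF+18] S. Ahmadian, B. Behsaz, Z. Friggstad, A. Jorati, M. R. Salavatipour, and C. Swamy. "Approximation Algorithms for Minimum-Load k-Facility Location". *ACM Trans. Algorithms*, 2018.

[ACG+26] A. Anand, M. Charikar, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. *A Constant Approximation for Min-sum k-Clustering*. Preprint, November 2026.

[BCR01] Y. Bartal, M. Charikar, and D. Raz. "Approximating min-sum k-clustering in metric spaces". *STOC*, 2001.

[BFSS19] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. "Approximation Algorithms for Min-Sum k-Clustering and Balanced k-Median". *Algorithmica*, 2019.

[BSS18] J. Byrka, K. Sornat, and J. Spoerhase. "Constant-Factor Approximation for Ordered k-Median". *STOC*, 2018.

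[CGTS02] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. "A Constant-Factor Approximation Algorithm for the k-Median Problem". *J. Comput. Syst. Sci.*, 2002.

[CR05] J. Chuzhoy and Y. Rabani. "Approximating k-median with non-uniform capacities". *SODA*, 2005.

[CS19] D. Chakrabarty and C. Swamy. "Approximation algorithms for minimum norm and ordered optimization problems". *STOC*, 2019.

[DK26] A. Dallal and R. Krauthgamer. *Dimension Reduction and Coresets for Min-Sum k-Clustering*. arXiv:2610.38920.

[DL26] H. Dai and S. Li. *Simpler Algorithms for Capacitated k-Median with (1+ε)-Violations Using New Inequalities*. arXiv:2610.23348.

[HKS24] M. G. Herold, E. Kipouridis, and J. Spoerhase. *Clustering to Minimize Cluster-Aware Norm Objectives*. arXiv:2410.24104.

[JV01] K. Jain and V. V. Vazirani. "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation". *J. ACM*, 2001.

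[KLR+26] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. *A Fixed Parameter Sublinear Time Approximation Scheme for Metric Min-Sum Clustering*. arXiv:2610.15148.

[SG76] S. Sahni and T. F. Gonzalez. "P-Complete Approximation Problems". *J. ACM*, 1976.

[ST93] D. B. Shmoys and É. Tardos. "An approximation algorithm for the generalized assignment problem". *Math. Programming*, 1993.

## A Omitted Proofs

### A.1 Proof of Theorem 2

Let $\gamma=\rho^{14}$. Let $\eta$ be the least positive value of $h(w_\ell d(j,j')/(24\gamma))$ over all levels and pairs of clients, or 1 if there is none.

The solution with $n$ singletons satisfies the inequality of Theorem 3 for $f_2=0$. A single facility of level $L$ satisfies it for $f_1=1+nh(w_Ld_{\max})$. By binary search we reach prices with $0\le f_1-f_2\le\eta/(100n)$ whose solutions have $k_1\le k<k_2$ facilities. Averaging their two inequalities bounds the weighted cost in Theorem 4 by $\mathsf{opt}+\eta/100$.

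Theorem 4 now gives a 13664-solution with $\mathsf{cost}_{24\gamma}\le50\,\mathsf{opt}+\eta/2$. This cost is either 0 or at least $\eta$, so it is at most $100\,\mathsf{opt}$. By convexity, $\mathsf{cost}_{2400\gamma}\le\mathsf{opt}$.

The cluster $C$ of a facility $T$ satisfies
$$g(\lceil|C|/\kappa\rceil)\le g(\lceil U_T/2\rceil)\le\rho^5w_T.$$
Since $2400\rho^{19}\le\kappa$, the theorem follows. □

### A.2 Proof of Theorem 1

For a client $j$ in a cluster $C$ with center $c$, let $y_j=|C|\,d(j,c)$. By the triangle inequality, $x_j$ is at most $y_j$ plus the average of $y$ over $C$. Conversely, if $c\in C$ minimizes $x_c$, then $y_j\le x_j+x_c\le2x_j$.

Let $x^*$ be the payment vector of an optimal partition, and let $K_0=4\kappa^2$. For any loss $h$, apply Theorem 2 with $g(s)=s$ and the loss $h(\cdot/2)$. By convexity, the resulting partition satisfies
$$\sum_jh(x_j/K_0)\le\sum_jh(x_j^*).\tag{8}$$
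Splitting clusters until there are exactly $k$ raises no payment.

**Ordered norms.** We use threshold guessing as in [BSS18; CS19]. Let $\|x\|=\sum_m\mu_m\mathrm{Top}_m(x)$. Losing a factor 2, we may assume that $m$ runs over powers of two.

Let $x^*_{(m)}$ be the $m$-th largest coordinate of $x^*$, and let $t_m$ be $\max\{x^*_{(m)},x^*_{(1)}/n\}$ rounded up to a power of two. There are polynomially many choices for $t_1$. Given $t_1$, the sequence is monotone, with $O(\log n)$ terms and $O(\log n)$ possible values. So we can try all sequences.

Take $h(x)=\sum_m\mu_m(x-t_m)^+$. By (8),
$$\|x/K_0\|\le\sum_m\mu_m\,m\,t_m+\sum_jh(x_j^*)\le3\|x^*\|.$$

**$\ell_p$ norms.** For $p\ge\log_2n$ the norm is within a factor 2 of $\mathrm{Top}_1$. For a smaller integer $p$, take $h(x)=x^p$ in (8).

For other $p$, scale the distances so that $d_{\min}=n$. Let $h$ vanish on $[0,1]$ and have slope $2^{\lfloor(p-1)m\rfloor}$ on $[2^m,2^{m+1}]$ for $m\ge0$. Then $h(x)\le x^p$, and $h(x)\ge(x/4)^p$ for $x\ge2$. So (8) gives
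$$\|x/K_0\|_p\le4\|x^*\|_p+2n\le6\|x^*\|_p.\qquad\square$$
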